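\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\F}{\mathcal{F}}
\allowdisplaybreaks

\begin{document}

\title{\bf Minimax Rates for the Spatial Coefficient in Varying Coefficient Spatial Autoregressive Models with Long-Range Circular Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how well the spatial coefficient of a partially linear varying coefficient spatial autoregressive model can be estimated when the weights and the coefficients, including an intercept, depend on the same location. The $n$ units are equally spaced on a circle, the weights decay geometrically over a range of $nh$ units, and the coefficients have H\"older smoothness $r>1$. Covariates and errors are i.i.d., mutually independent and have four moments, and the errors have finite Fisher information for location and scale. The minimax rate is shown to be $\min\{1,\sqrt h\,(1+hK)^{3/2}\}$, where $K=n^{2/(4r+1)}$ for normal errors and $K=n^{1/(2r+1)}$ for every other such error law. Hence, over a polynomial range of $h$, uniformly consistent estimation is possible if and only if the errors are not normal. The faster rate is attained, without knowledge of the error law, by instruments built from local residuals. Under normal errors, the rate is also found as a function of the strength of a covariate instrument.
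\end{abstract}

\section{Introduction}

Spatial autoregressive models with nonparametric components explain the similarity of neighbouring outcomes in two ways, through interaction and through smoothly changing coefficients. Su and Jin (2010) studied profile likelihood for a partially linear version. Sun, et al.\ (2014) let the coefficients vary with location. Dai, Li and Tian (2016) proposed instrumental variable quantile regression (IVQR) for the partially linear varying coefficient model. They stated consistency and root-$n$ normality under a full rank condition on a limiting Jacobian, with no explicit restriction on the weight matrix $W$. Their simulations use the weights $w_{ij}\propto\varrho^{|i-j|}$ with $\varrho=0.3$. Their application builds $W$ from coordinates and reads the fitted coefficients as varying over location.

However, when both features are present and $\varrho$ approaches one, the spatial lag is itself nearly a smooth function of location. McMillen (2003) pointed out that smooth omitted effects can pass for spatial dependence. For parametric models in which each unit has about $m$ neighbours, Lee (2004) showed that the error of the quasi-likelihood estimator can be of order $(m/n)^{1/2}$. Hayes and Levin (2024) proved minimax lower bounds for the parametric linear-in-means model on dense networks. Paciorek (2010) and Huang (2026) studied how spatial confounding affects the coefficient of a covariate, the latter with minimax rates. Geniaux (2026) proposed boosting estimators for spatial autoregressions with a flexible confounder. To our knowledge, the minimax rate for the spatial coefficient $\rho$ under long-range weights and a smooth trend has not been found.

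We find this rate for units equally spaced on a circle, and thereby show how far the conclusions of Dai, Li and Tian (2016) about $\rho$ can be extended by any method. Take geometric weights of range $m$, a varying intercept, smoothness $r>1$, and i.i.d.\ errors satisfying Assumption 2 below. Then $\rho$ is uniformly consistently estimable if and only if
$$
m=o(n^{1-3/(8r+2)})\ \text{ for normal errors},\qquad m=o(n^{1-3/(8r+4)})\ \text{ for non-normal errors}.
$$
Both conditions are polynomially stronger than the parametric condition $m=o(n)$. They differ because non-normal errors supply their own instruments. Differences between adjacent outcomes are almost free of the trend, yet they predict the local average of the errors, which drives the spatial lag.

That last property fails only for the normal law, by a theorem of Kagan, Linnik and Rao (1965). Lewbel (1997) obtained instruments from non-normality in measurement error models. Mackey, et al.\ (2018) and Jin, et al.\ (2025) found normal treatment noise to be the hardest case in partially linear regression. Our estimators also use band spectrum regression (Engle, 1974), quadratic moments with zero diagonal (Lin and Lee, 2010) and jackknife instruments (Angrist, et al., 1999). The cutoff $n^{2/(4r+1)}$ is familiar from nonparametric testing (Ingster and Suslina, 2003). Imitating variance by a random mean with matched moments is a device used by Wang, et al.\ (2008).

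Section \ref{sec:model} sets out the model. Section \ref{sec:method} gives the estimators and their rates, and Section \ref{sec:lower} gives the matching lower bounds. Section \ref{sec:ill} specializes the results to geometric weights, and Section \ref{sec:con} discusses their scope. All proofs of theorems are in the Appendix.

\section{The Models}\label{sec:model}

Let unit $i$ have location $U_i=i/n$ on the circle $\mathbb R/\mathbb Z$, and let
\begin{equation}\label{mod}
y_i=\rho\sum_{j=1}^n w_{ij}y_j+X_i^\top\beta+Z_i^\top\gamma(U_i)+\varepsilon_i,\qquad i=1,\dots,n.
\end{equation}
Here $X_i\in\mathbb R^p$, $Z_i\in\mathbb R^q$ and $Z_{i1}=1$, so that $\gamma_1$ is a varying intercept. We observe $y_i$ and $V_i=(X_i^\top,Z_i^\top)^\top$, and we write $d=Wy$. As in the simulations of Dai, Li and Tian (2016), the errors are drawn independently and $y$ solves \eqref{mod}. Their $\tau$th quantile is zero, which fixes the level of $\gamma_1$.

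The matrix $W$ is symmetric and circulant, with nonnegative entries, zero diagonal and unit row sums. Its range is $m=nh$, where $h=h_n\in[1/n,1]$. The leading example is the geometric weight matrix wrapped around the circle,
\begin{equation}\label{geo}
w_{ij}\propto I(i\ne j)\sum_{z\in\mathbb Z}\varrho^{|i-j+nz|},\qquad m=\frac1{1-\varrho}.
\end{equation}
With $\iota=\sqrt{-1}$, let $\F_jx=n^{-1/2}\sum_i x_ie^{-2\pi\iota jU_i}$ for integers $-n/2<j\le n/2$. The eigenvalue of $W$ at frequency $j$ is denoted by $\lambda_j=\lambda_{-j}$.

Two frequencies and two rates appear throughout:
\begin{align*}
K_Q&=n^{2/(4r+1)}, & \delta_Q&=\sqrt h\,(1+hK_Q)^{\nu-1/2},\\
K_{IV}&=n^{1/(2r+1)}, & \delta_{IV}&=\sqrt h\,(1+hK_{IV})^{\nu-1/2}.
\end{align*}
Here $r$ is the smoothness of $\gamma$, and $\nu$ is the order of decay of $\lambda_j$, which equals 2 for \eqref{geo}. Note that $\delta_{IV}\le\delta_Q$.

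\section{The proposed method}\label{sec:method}

\subsection{Quadratic and instrumental variable estimators}

Let $J=\lceil\max\{K_Q,1/(32h)\}\rceil$. The quadratic estimator $\hat\rho_Q$ minimizes $|S(\rho')|$ over $|\rho'|\le\bar\rho$, where $\bar\rho<1$ is a bound on $|\rho|$ and
$$
S(\rho')=\sum_{J\le|j|<2J}|\F_j(y-\rho'd)|^2-\sum_{n/4<|j|\le n/4+J}|\F_j(y-\rho'd)|^2 .
$$

For the instrumental variable estimators, take instead $J=\lceil\max\{K_{IV},1/(32h)\}\rceil$. Form the blocks $B_t=\{(t-1)M+1,\dots,tM\}$ for $t\le N=\lfloor n/M\rfloor$. Given one number $\xi_t$ for each block, put
\begin{equation}\label{iv}
\hat\rho(\xi)=\frac{\omega^\top y}{\omega^\top d},\qquad
\omega_i=\sum_{t:\,i\notin B_t}\xi_tP(i-tM),\qquad
P(x)=\frac2n\sum_{j=J}^{2J-1}\cos\frac{2\pi jx}{n}.
\end{equation}
The ratio is truncated to $[-\bar\rho,\bar\rho]$, and is set to zero if undefined.

The covariate estimator $\hat\rho_X$ takes $M=1$ and lets $\xi_i$ be the first coordinate of $(n^{-1}\sum_lV_lV_l^\top)^{-1}V_i$. The residual estimator $\hat\rho_R$ is constructed as follows.

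\begin{itemize}
\item Step 1: Fix an enumeration $l=1,2,\dots$ of all quadruples $(M,s_1,s_2,\chi)$ with $M\ge3$, rational $s_1,s_2$, and $\chi\in\{\cos,\sin\}$. Let $M_l$ be the block length of the $l$th quadruple.

\item Step 2: For each quadruple, let $a^0=(s_1,s_2,-s_1-s_2,0,\dots,0)^\top\in\mathbb R^M$. Let $H_t$ be the projection on the column space of the matrix with rows $V_i^\top$, $i\in B_t$, and put $a_t=(I-H_t)a^0$. Define $\xi_t^{(l)}$ as $\chi(a_t^\top y_{B_t})$ minus its average over $t$.

\item Step 3: Compute $\hat\kappa_l=N^{-1}\sum_t\xi_t^{(l)}\sum_{i\in B_t}y_i$. Let $\hat l$ maximize $|\hat\kappa_l|/(lM_l)$ among $l\le n$ with $M_l\le n$, and set $\hat\rho_R=\hat\rho(\xi^{(\hat l)})$.
\end{itemize}

\textit{Remark 1}. The trend puts energy of order at most $nJ^{-2r}$ into the band $J\le|j|<2J$. For a quadratic statistic this energy is a bias, to be compared with $\sqrt J$. For an instrumental variable statistic it adds to the variance, to be compared with $J$. These comparisons give $K_Q$ and $K_{IV}$.

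\subsection{Asymptotic theory}

Write $\ell_j=(1+h|j|)^{-\nu}$. The letters $c,C$ denote positive constants that do not depend on $n$, $h$, $b$ or the parameters.

\medskip\noindent\textbf{Assumption 1} For some $\nu>1$:

(i) $|\lambda_{j+1}-\lambda_j|\le Ch(1+hj)^{-\nu-1}$ for $0\le j<\lfloor n/2\rfloor$.

(ii) $\lambda_j-\lambda_{j'}\ge c\ell_j$ for $0\le j\le n/8$ and $n/4\le j'\le n/2$.

\medskip\noindent\textbf{Assumption 2}

(i) The pairs $(V_i,\varepsilon_i)$ are i.i.d.\ from a fixed law with finite fourth moments. The matrix $\Sigma=EV_iV_i^\top$ is nonsingular, and $E\,\Var(\varepsilon_i|V_i)>0$.

(ii) $\varepsilon_i$ is independent of $V_i$.

(iii) $\varepsilon_i$ has an absolutely continuous density $f$ with $\int(1+x^2)f'(x)^2/f(x)\,dx<\infty$.

\medskip\noindent\textbf{Assumption 3} We have $r\ge1$ and $r>\nu-1$. For fixed $\bar\rho\in(0,1)$ and $L\ge1$, and some $b=b_n\in[0,1]$, the parameters lie in
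$$
\mathcal P(b)=\{(\rho,\beta,\gamma):\ |\rho|\le\bar\rho,\ \|\beta\|\le L,\ |\beta_1|\ge b,\ \max_l\|\gamma_l\|_r\le L\}.
$$
Here $\|g\|_r$ is the H\"older norm of a 1-periodic function. With $r=r_0+r_1$, $r_0$ an integer and $0<r_1\le1$, it is $\sum_{l\le r_0}\|g^{(l)}\|_\infty$ plus the $r_1$-H\"older constant of $g^{(r_0)}$.

\medskip
The number $b$ is the guaranteed strength of the covariate instrument, and $\mathcal P(0)$ is the full parameter space. All $O_p$ statements are uniform over the parameter space concerned.

\begin{thm}[Quadratic Estimator]\label{th:Q}
Under Assumptions 1, 2(i) and 3, $\hat\rho_Q-\rho=O_p(\delta_Q)$ on $\mathcal P(0)$.
\end{thm}

\begin{thm}[Instrumental Variable Estimators]\label{th:IV}
Let Assumptions 1, 2(i)--(ii) and 3 hold, and let $m\ge\sqrt n$.

(i) If $b>0$, then $\hat\rho_X-\rho=O_p(\delta_{IV}/b)$ on $\mathcal P(b)$.

(ii) If $\varepsilon_i$ is not normal, then $\hat\rho_R-\rho=O_p(\delta_{IV})$ on $\mathcal P(0)$.
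\end{thm}

The restriction $m\ge\sqrt n$ costs nothing. For $m<\sqrt n$ we have $hK_Q\le1$, so that $\delta_Q\asymp\delta_{IV}\asymp\sqrt h$ and $\hat\rho_Q$ suffices.

\section{Lower bounds}\label{sec:lower}

The next bounds apply to all estimators, including IVQR with any instruments and any knots. They remain true if the law of $(V_i,\varepsilon_i)$ is known. We read $\delta_{IV}/0$ as $\infty$.

\begin{thm}[Lower Bound]\label{th:low}
Under Assumptions 1--3, define
\begin{equation}\label{rate}
\delta_n=\begin{cases}
\min\{1,\ \delta_{IV}\},&\text{if $f$ is not normal},\\
\min\{1,\ \delta_Q,\ \delta_{IV}/b\},&\text{if $f$ is normal}.
\end{cases}
\end{equation}
There is $c>0$ such that, for all large $n$,
$$
\inf_{\tilde\rho}\sup_{\mathcal P(b)}\Pr(|\tilde\rho-\rho|\ge c\delta_n)\ge\frac14,\qquad
\inf_{\tilde\gamma_1}\sup_{\mathcal P(b)}\Pr\Big(\int_0^1|\tilde\gamma_1-\gamma_1|\ge c\delta_n\Big)\ge\frac14 .
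$$
\end{thm}

\begin{thm}[Minimax Rate]\label{th:main}
Under Assumptions 1--3, there is an estimator with $\hat\rho-\rho=O_p(\delta_n)$ on $\mathcal P(b)$. Hence \eqref{rate} is the minimax rate for $\rho$, for all sequences $h_n\in[1/n,1]$ and $b_n\in[0,1]$.
\end{thm}

\textit{Remark 2}. Any fixed departure from normality therefore gives the same rate as a covariate instrument of fixed strength. The constant in the upper bound depends on $f$. A guarantee on $\mathcal P(0)$ that must also cover the normal law cannot be better than $\min\{1,\delta_Q\}$, and Theorem \ref{th:Q} provides that rate even when the error scale depends on $V_i$.

\section{Illustration}\label{sec:ill}

Consider the weights \eqref{geo}, with $\varrho$ bounded away from zero and $m\le n$. Before its diagonal is removed, the unnormalized matrix has row sum $R=(1+\varrho)/(1-\varrho)$ and eigenvalues $R/(1+x_j)$, where $x_j=4\varrho m^2\sin^2(\pi j/n)\asymp(hj)^2$. Its diagonal entry $D$ satisfies $(1+2\varrho)D\le R$, because each of the two adjacent entries is at least $\varrho D$. Therefore
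$$
\lambda_j=\frac{R}{R-D}\cdot\frac1{1+x_j}-\frac{D}{R-D},\qquad \frac R{R-D}\asymp1 .
$$
Differentiation in $j$ gives Assumption 1(i) with $\nu=2$. For $0\le j\le n/8$ and $n/4\le j'\le n/2$ we have $x_{j'}\ge\max\{3x_j,2\varrho\}$, which gives Assumption 1(ii).

Table 1 lists the consequences of Theorem \ref{th:main}. The design $\varrho=0.3$ belongs to its first row. For an example near the last row, take $r=2$ and $m=n^{5/6}$. The parametric rate $(m/n)^{1/2}$ is then $n^{-1/12}$. With Laplace or logistic errors the minimax rate is $n^{-1/30}$. With normal errors, neither $\rho$ nor $\gamma_1$ is uniformly consistently estimable on $\mathcal P(0)$.

\begin{table}[ht]
\caption{Necessary and sufficient conditions for estimating $\rho$ on $\mathcal P(0)$, for the weights \eqref{geo} with $m=o(n)$, under Assumption 2 and $r>1$.}
\begin{center}
\begin{tabular}{lll}\toprule
Goal & Normal errors & Non-normal errors\\ \midrule
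Rate $n^{-1/2}$ & $m=O(1)$ & $m=O(1)$\\
Rate $(m/n)^{1/2}$ & $m=O(n^{1-2/(4r+1)})$ & $m=O(n^{1-1/(2r+1)})$\\
Uniform consistency & $m=o(n^{1-3/(8r+2)})$ & $m=o(n^{1-3/(8r+4)})$\\ \bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Conclusion}\label{sec:con}

When the weights and a varying intercept depend on the same location, the minimax rate for $\rho$ can be polynomially slower than in the parametric model. Under Assumptions 1--3, the order of this rate depends on the error law only through whether it is normal.

The analysis is limited to an equally spaced circular design and to $r>\nu-1$, which for geometric weights omits the endpoint $r=1$. The estimators use $r$, and their analysis assumes that the error law does not change with location. The lower bounds carry over to any larger model, such as one with unit-specific error densities, but we have not shown that they are attained there.

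\section*{Appendix: Proofs}
\setcounter{equation}{0}\setcounter{lem}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelem}{A.\arabic{lem}}

We begin with facts used in all the proofs. Let $\lambda_*=\lambda_{\lfloor n/2\rfloor}$. Summing Assumption 1(i) gives $|\lambda_j-\lambda_*|\le C\ell_j$. Since $\sum_j\lambda_j=0$ and $\sum_j\ell_j\le C/h$, it follows that
\begin{equation}\label{spec}
|\lambda_*|\le C/m,\qquad|\lambda_j|\le C(\ell_j+1/m),\qquad\sum_j\lambda_j^2\le C/h .
\end{equation}
The matrix $G=W(I-\rho W)^{-1}$ has eigenvalues $\alpha_j=\lambda_j/(1-\rho\lambda_j)$. Hence, for $j,j'$ as in Assumption 1(ii),
\begin{equation}\label{G}
\|G\|\le C,\qquad\max_{i,l}|G_{il}|\le\frac1n\sum_j|\alpha_j|\le\frac Cm,\qquad\alpha_j-\alpha_{j'}\ge c\ell_j .
\end{equation}

Put $\eta=(I-\rho W)y$, $\mu=E\eta$ and $\bar\eta=\eta-\mu$, so that $d=G\eta$. The $\eta_i$ are independent with bounded fourth moments. The vector $\mu$ consists of the values at the $U_i$ of a function with bounded H\"older norm. By Jackson's theorem, this function is uniformly within $CJ^{-r}$ of a trigonometric polynomial of degree less than $J$. Thus
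\begin{equation}\label{jack}
\sum_{|j|\ge J}|\F_j\mu|^2\le CnJ^{-2r}.
\end{equation}
We also use Bernstein's inequality in the form $\|g\|_r\le CJ^r\|g\|_\infty$ for trigonometric polynomials $g$ of degree at most $2J$.

Let $(u_t,v_t)$ be independent pairs of centered vectors with bounded dimensions and fourth moments, stacked into $u$ and $v$. For a fixed matrix $A$,
\begin{equation}\label{bil}
\Var(u^\top Av)\le C\|A\|_F^2,
\end{equation}
because $u_s^\top A_{st}v_t$ and $u_{s'}^\top A_{s't'}v_{t'}$ are uncorrelated unless $\{s,t\}=\{s',t'\}$. Finally, $J=\lceil\max\{K,1/(32h)\}\rceil$ with $K\ge1$ satisfies
\begin{equation}\label{JK}
(\sqrt J\,\ell_J)^{-1}\asymp\sqrt h\,(1+hK)^{\nu-1/2}.
\end{equation}
For both of our choices of $K$, we have $J\le n/16$ when $n$ is large.

\subsection*{1\quad Proof of Theorem \ref{th:Q}}

Let $Q$ be the circulant matrix with eigenvalue $q_j=1$ on the first band in the definition of $S$, $q_j=-1$ on the second, and $q_j=0$ elsewhere. Each band has $2J$ elements. With $\Delta=\rho-\rho'$,
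$$
S(\rho')=\eta^\top Q(I+\Delta G)^2\eta .
$$
Let $A$ be $Q$, $QG$ or $QG^2$. Then $\|A\|_F^2\le CJ$. By \eqref{jack} and $J\ge K_Q$,
$$
|\mu^\top A\mu|+\|A\mu\|^2\le CnJ^{-2r}\le C\sqrt J.
$$
The diagonal of $A$ is constant, so $E\bar\eta^\top A\bar\eta=\bar v\,\mathrm{tr}A$, where $\bar v=n^{-1}\sum_i\Var(\eta_i)\ge c$. By \eqref{bil}, uniformly in $\rho'$,
$$
S(\rho')=\bar v\sum_jq_j(1+\Delta\alpha_j)^2+O_p(\sqrt J).
$$
Pair each $j$ in the first band with a $j'$ in the second. The pair contributes
$$
\Delta(\alpha_j-\alpha_{j'})(2+\Delta\alpha_j+\Delta\alpha_{j'})
$$
to the sum. Now $1+\Delta\alpha_j=(1-\rho'\lambda_j)/(1-\rho\lambda_j)\ge c$ for every $j$. By \eqref{G}, the sum has absolute value at least $c|\Delta|J\ell_J$, and it vanishes at $\Delta=0$. Since $|S(\hat\rho_Q)|\le|S(\rho)|=O_p(\sqrt J)$, we get $|\hat\rho_Q-\rho|J\ell_J=O_p(\sqrt J)$. The result follows from \eqref{JK}. \hfill$\square$

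\subsection*{2\quad Proof of Theorem \ref{th:IV}}

\begin{lem}\label{lem:iv}
Let $M$ be fixed and $m\ge\sqrt n$. Suppose that $\|\xi-\xi^*\|=O_p(1)$, where each $\xi_t^*$ is a function of $(V_i,\varepsilon_i)_{i\in B_t}$ with mean zero and bounded fourth moment. Put $\kappa=N^{-1}\sum_t\Cov(\xi_t^*,\sum_{i\in B_t}\eta_i)$. Then $|\kappa|\,|\hat\rho(\xi)-\rho|=O_p(\delta_{IV})$.
\end{lem}

\textbf{Proof.} Here $J\le2\sqrt n\le2m$. Let $\Lambda_{ti}=P(i-tM)I(i\notin B_t)$. Before truncation,
$$
\hat\rho(\xi)-\rho=\xi^\top\Lambda\eta\,/\,\xi^\top\Lambda G\eta .
$$
The matrix with entries $P(i-i')$ is the projection on the band $J\le|j|<2J$. Thus $\Lambda$ consists of $N$ rows of this projection, from which a matrix of spectral norm at most $CJ/n$ has been subtracted. For $A=I$ or $A=G$, \eqref{jack} and $J\ge K_{IV}$ give
$$
\|\Lambda A\|_F\le C\sqrt J,\qquad\|\Lambda A\mu\|\le C\sqrt nJ^{-r}+CJ/\sqrt n\le C\sqrt J .
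$$
In particular $\|\Lambda A\eta\|=O_p(\sqrt J)$, so replacing $\xi$ by $\xi^*$ costs $O_p(\sqrt J)$. By \eqref{bil},
$$
\xi^\top\Lambda A\eta=\sum_t\sum_{i\in B_t}(\Lambda A)_{ti}\Cov(\xi_t^*,\eta_i)+O_p(\sqrt J).
$$
For $A=I$ the double sum is zero. For $A=G$ and $i\in B_t$, \eqref{G} gives
$$
(\Lambda G)_{ti}=\frac1n\sum_{J\le|j|<2J}\alpha_j\cos\frac{2\pi j(i-tM)}n+O\Big(\frac J{nm}\Big)=\frac1n\sum_{J\le|j|<2J}\alpha_j+O\Big(\frac1n\Big).
$$
On this band $\alpha_j\ge c\ell_J-C/m$, by \eqref{spec} and \eqref{G}.

Consequently, for $T$ large, the following holds with probability as close to one as we wish. The numerator is at most $T\sqrt J$ and the denominator is at least $c|\kappa|J\ell_J-T\sqrt J$, both in absolute value. Write $x=c|\kappa|\sqrt J\ell_J$. If $x\ge2T$, the error is at most $2T/x$. If $x<2T$, truncation bounds the error by 2. In both cases $x|\hat\rho(\xi)-\rho|\le4T$, and \eqref{JK} applies. \hfill$\square$

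\medskip
\textbf{Proof of part (i).} Let $\xi_i^*$ be the first coordinate of $\Sigma^{-1}V_i$. The sample second moment matrix is $\Sigma+O_p(n^{-1/2})$, so $\|\xi-\xi^*\|=O_p(1)$. The vector $E\xi_i^*V_i$ is the first unit vector. Since $Z_{i1}=1$, this gives $E\xi_i^*=0$ and $\kappa=\beta_1$. Lemma \ref{lem:iv} proves the claim. \hfill$\square$

\medskip
For part (ii), fix the $l$th quadruple. Let $\xi_t^*=\chi(a_t^\top\varepsilon_{B_t})-E\chi(a_t^\top\varepsilon_{B_t})$, and let $\kappa_l$ be the corresponding value of $\kappa$. The vector $a_t$ is bounded and orthogonal to the covariates of the block, including the constant. Therefore
$$
a_t^\top(y-\varepsilon)_{B_t}=\sum_{i\in B_t}a_{ti}\big[\rho(d_i-d_{tM})+Z_i^\top\{\gamma(U_i)-\gamma(U_{tM})\}\big].
$$
The terms involving $\gamma$ are $O(\|Z_i\|/n)$, since $r\ge1$. Differencing commutes with $G$, and $|j|\ell_j/n\le1/m$. Hence
$$
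E\sum_i(d_{i+1}-d_i)^2\le\frac Cn+C\sum_j\frac{j^2}{n^2}\alpha_j^2\le\frac Cn+\frac{Cn}{m^2}\le C .
$$
As $\chi$ is Lipschitz and the average of the $\xi_t^*$ is $O_p(N^{-1/2})$, we obtain $\|\xi^{(l)}-\xi^*\|=O_p(1)$. So Lemma \ref{lem:iv} applies to every fixed quadruple.

\begin{lem}\label{lem:klr}
If $\varepsilon_i$ is not normal, there is $l_0$ such that $|\kappa_{l_0}|\ge c$ on $\mathcal P(0)$ for all large $n$.
\end{lem}

\textbf{Proof.} Let $\varphi$ be the characteristic function of $\bar\varepsilon_i=\varepsilon_i-E\varepsilon_i$, and put $\varphi_1(x)=\varphi'(x)+\Var(\varepsilon_i)x\varphi(x)$. Then $|\varphi_1(x)|+|\varphi(x)-1|\le Cx^2$. For $a\in\mathbb R^M$ with $\sum_ia_i=0$, define $\Pi(a)=\prod_i\varphi(a_i)$ and
$$
\Gamma(a)=E\Big[e^{\iota a^\top\varepsilon}\sum_{i\le M}\bar\varepsilon_i\Big]
=-\iota\sum_i\varphi'(a_i)\prod_{i'\ne i}\varphi(a_{i'})
=-\iota\sum_i\varphi_1(a_i)\prod_{i'\ne i}\varphi(a_{i'}).
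$$
The value $\Gamma(a^0)$ does not depend on $M$.

We first follow the argument of Kagan, Linnik and Rao. Suppose that $\Gamma(a^0)=0$ for all $s_1,s_2$. Then $\psi=\varphi'/\varphi$ satisfies $\psi(s_1)+\psi(s_2)+\psi(-s_1-s_2)=0$ near zero. So $\psi$ is continuous, odd and additive there, and hence linear. Then $\varphi$ agrees with a normal characteristic function near zero. The errors thus have normal moments and are normal, a contradiction. By continuity, we can fix rational $s_1,s_2$ with $\Gamma(a^0)\ne0$.

Now let $a=(I-H)a^0$, where $H=H_t$, and put $H_+=H_{11}+H_{22}+H_{33}$. Then $|a_i-a_i^0|\le CH_+$ for $i\le3$, and $\sum_{i>3}a_i^2\le a^{0\top}Ha^0\le CH_+$. The last expression for $\Gamma$ gives
$$
|\Gamma(a)-\Gamma(a^0)|+|\Pi(a)-\Pi(a^0)|\le CH_+,
$$
with $C$ independent of $M$. Conditioning on the covariates,
$$
E\Big[e^{\iota a^\top\varepsilon_{B_t}}\sum_{i\in B_t}\bar\eta_i\Big]=E\Gamma(a)+E\Big[\{\Pi(a)-\Pi(a^0)\}\sum_{i\in B_t}(\bar\eta_i-\bar\varepsilon_i)\Big].
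$$
The last sum is bounded in absolute value by
$$
T=C\Big\|\sum_{i\in B_t}(V_i-EV_i)\Big\|+\frac{CM}n\sum_{i\in B_t}\|V_i-EV_i\| .
$$
This is a symmetric function of the units of the block, and $\mathrm{tr}H\le p+q$. By exchangeability, $EH_+\le C/M$ and $E(H_+T)\le C\,ET/M\le C(M^{-1/2}+M/n)$.

So $\kappa$ is within $C(M^{-1/2}+M/n)$ of the real part of $\Gamma(a^0)$ when $\chi=\cos$, and of its imaginary part when $\chi=\sin$. Choose a nonzero part, and then a large fixed $M$. \hfill$\square$

\medskip
\textbf{Proof of part (ii).} Write $y=Ey+\bar\eta+\rho G\bar\eta$. Here $\|Ey\|^2\le Cn$ and $E\|G\bar\eta\|^2\le C/h=o(n)$. Chebyshev's inequality and $\|\xi^{(l)}-\xi^*\|=O_p(1)$ give $\hat\kappa_l=\kappa_l+o_p(1)$ for every fixed $l$. Also, $|\xi_t^{(l)}|\le2$ gives
$$
\max_l|\hat\kappa_l|/M_l\le4n^{-1}\sum_i|y_i|=O_p(1).
$$
By Lemma \ref{lem:klr}, the maximum in Step 3 exceeds a constant $c_0>0$ with probability tending to one. Hence $\hat l=O_p(1)$, and $|\kappa_{\hat l}|\ge c_0/2$ with probability tending to one. It remains to apply Lemma \ref{lem:iv} to finitely many quadruples. \hfill$\square$

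\subsection*{3\quad Proof of Theorem \ref{th:low}}

We write $\TV$ for the total variation distance between the laws of two random elements. A function added to a vector is evaluated at $U_1,\dots,U_n$. The first lemma is a form of the classical fact that a mapping cannot increase Fisher information.

\begin{lem}\label{lem:flow}
Let $\zeta$ have independent centered coordinates. Suppose that their densities come from a fixed finite set, have finite variances, and satisfy the condition in Assumption 2(iii). Let $Y_t(z)=u_t+L_tz$ be continuously differentiable in $t$. Let $v_t(z)$ be affine in $z$ and continuous in $t$, with $L_tv_t(z)=\partial_tY_t(z)$. Then
$$
\TV\{Y_0(\zeta),Y_\delta(\zeta)\}\le C\int_0^\delta\{E\|v_t(\zeta)\|^2\}^{1/2}dt .
$$
\end{lem}

\textbf{Proof.} Let $T_t$ be the flow of $\dot z=-v_t(z)$, which is affine and invertible. The quantity $Y_t(T_tz)$ is constant in $t$. So the distance is at most $\TV(T_\delta\zeta,\zeta)=\TV(\zeta,T_\delta^{-1}\zeta)$.

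If $\pi$ is the density of $\zeta$, then $T_t^{-1}\zeta$ has density $\pi_t(z)=\pi(T_tz)\det\nabla T_t$. Since $(1+\|z\|)\nabla\sqrt\pi\in L^2$, the path $\sqrt{\pi_t}$ is differentiable in $L^2$. A change of variables gives
$$
4\|\partial_t\sqrt{\pi_t}\|_2^2=E\{v_t(\zeta)^\top s+\mathrm{div}\,v_t\}^2,\qquad s=\nabla\log\pi(\zeta).
$$
Write $v_t(z)=v^0+Az$. The expression in braces is
$$
\sum_iv_i^0s_i+\sum_iA_{ii}(s_i\zeta_i+1)+\sum_{i\ne l}A_{il}s_i\zeta_l .
$$
The variables $s_i$, $\zeta_i$ and $s_i\zeta_i+1$ have mean zero and bounded variance. By independence, the second moment is at most $C(\|v^0\|^2+\|A\|_F^2)\le CE\|v_t(\zeta)\|^2$. Finally, $\TV(\zeta,T_\delta^{-1}\zeta)\le\|\sqrt{\pi_\delta}-\sqrt{\pi_0}\|_2$. \hfill$\square$

\medskip
The next lemma constructs a random trend that absorbs the low frequencies of the spatial lag. Let $\bar X$ be the vector with entries $X_{i1}-EX_{i1}$.

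\begin{lem}\label{lem:abs}
There is a random trigonometric polynomial $g$, independent of $(V,\varepsilon)$, with $\int g=0$ and $\|g\|_r\le L/8$, such that the following holds. For $k\in\{0,1\}$, put
$$
Y_t=g+(I-tW)^{-1}b\bar X+(I-ktW)^{-1}\bar\varepsilon .
$$
Then $\TV\{(V,Y_0),(V,Y_\delta)\}\le C(b+k)\,\delta\max\{1,\delta_{IV}^{-1}\}$ for $0\le\delta\le1/2$.
\end{lem}

\textbf{Proof.} Let $K$ be the largest power of two not exceeding $K_{IV}$, and let $J$ run over $1,2,4,\dots,K$. Put $u_{J,l}=l/(4J)$ for $1\le l\le4J$. Let $\Phi_J(u)=\sum_{|j|<J}(1-|j|/J)e^{2\pi\iota ju}\ge0$ be the Fej\'er kernel, and set $\phi_J=(2\Phi_{2J}-\Phi_J-1)/(4J)$.

Averaging over the points $u_{J,l}$ integrates trigonometric polynomials of degree less than $4J$ exactly. Hence $\sum_l|\phi_J(u-u_{J,l})|\le4$. Moreover, every real trigonometric polynomial $T$ of degree at most $J$ with $\int T=0$ satisfies
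\begin{equation}\label{samp}
T(u)=\sum_lT(u_{J,l})\phi_J(u-u_{J,l}),\qquad\sum_lT(u_{J,l})^2=4J\int T^2 .
\end{equation}
Fix $0<\epsilon<r+1-\nu$. Let the $\vartheta_{J,l}$ be independent with density $\cos^2(\pi x/2)$ on $[-1,1]$, and define
$$
g(u)=\sum_JA_J\sum_l\vartheta_{J,l}\phi_J(u-u_{J,l}),\qquad A_J=c_0(J/K)^\epsilon J^{-r}.
$$
Then $\int g=0$, and Bernstein's inequality gives $\|g\|_r\le L/8$ for small $c_0$. Write the vector of values of $g$ as $\Psi\vartheta$.

For $x\in\mathbb R^n$, let $T_J(u)=n^{-1/2}\sum_{J/2<|j|\le J}(\F_jx)e^{2\pi\iota ju}$ and $(\mathcal Rx)_{J,l}=T_J(u_{J,l})/A_J$. By \eqref{samp}, $\Psi\mathcal R$ is the projection $P_K$ on the frequencies $1\le|j|\le K$. Since $K^{2r+1}\asymp n$,
\begin{equation}\label{cost}
\|\mathcal Rx\|^2\le C\sum_{1\le|j|\le K}(|j|/K)^{2r+1-2\epsilon}|\F_jx|^2 .
\end{equation}

Condition on $V$ and apply Lemma \ref{lem:flow} with $\zeta=(\vartheta,\bar\varepsilon)$. Here $\partial_tY_t=x_t=W(I-tW)^{-2}(b\bar X+k\bar\varepsilon)$, and we may take
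$$
v_t=\big(\mathcal Rx_t,\ (I-ktW)(I-P_K)x_t\big).
$$
After averaging over $V$ as well, $E|\F_jx_t|^2\le C(b+k)^2\lambda_j^2$.

If $hK\le1$, then \eqref{spec} and \eqref{cost} give $E\|v_t\|^2\le C(b+k)^2/h$. If $hK>1$, then $m\ge\sqrt n$, and they give
\begin{align*}
E\|v_t\|^2&\le C(b+k)^2\Big\{1+\frac n{m^2}+\sum_{j=1}^K\Big(\frac jK\Big)^{2r+1-2\epsilon}(hj)^{-2\nu}+\sum_{j>K}(hj)^{-2\nu}\Big\}\\
&\le C(b+k)^2\{1+K(hK)^{-2\nu}\},
\end{align*}
because $2r+1-2\epsilon-2\nu>-1$. In both cases $E\|v_t\|^2\le C(b+k)^2\max\{1,\delta_{IV}^{-2}\}$. Jensen's inequality completes the proof. \hfill$\square$

\medskip
For normal errors, a second random trend imitates the spatial covariance up to the higher frequency $K_Q$.

\begin{lem}\label{lem:gau}
Let $f$ be normal. There is $c_1>0$ such that the following holds for all large $n$ and $0<\delta\le c_1\min\{1,\delta_Q\}$. There is a random trigonometric polynomial $g^*$, independent of $\varepsilon$, with $\int g^*=0$, $\|g^*\|_r\le L/4$ and
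$$
\TV\{(I-\delta W)^{-1}\bar\varepsilon,\ \bar\varepsilon+g^*\}\le1/4 .
$$
\end{lem}

\textbf{Proof.} By rescaling, we may take the error variance to be one. The constants $C$ below do not depend on $c_1\le1/2$. Consider two centered normal laws with circulant covariances whose eigenvalues lie in $[c,C]$. Their Kullback--Leibler divergence is at most a constant times the sum of squared differences of these eigenvalues. For $(I-\delta W)^{-1}\bar\varepsilon$, the eigenvalues are $(1-\delta\lambda_j)^{-2}$.

Let $K$ be the largest power of two not exceeding $K_Q$. If $hK\le1$, take $g^*=0$. The divergence is then at most $C\delta^2/h\le Cc_1^2$, and Pinsker's inequality suffices. From now on let $hK>1$, so that $m\ge\sqrt n$.

\textit{A normal trend.} Put $s_j=(1-\delta\lambda_j)^{-2}-(1-\delta\lambda_*)^{-2}$. Then $|s_j|\le C\delta\ell_j$ for all $j$. For $0\le j\le2K$, Assumption 1 gives
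\begin{equation}\label{sj}
s_j\asymp\delta\ell_j,\qquad|s_{j+1}-s_j|\le C\delta\ell_j/(1+j).
\end{equation}
Let $\theta(x)=\cos(\frac\pi2\log_2x)$ on $[1/2,2]$, and $\theta(x)=0$ elsewhere. For $J=1,2,4,\dots,K$, define
$$
\phi_J^*(u)=\frac1{\sqrt{4Jn}}\sum_j\theta(|j|/J)\sqrt{s_j}\,e^{2\pi\iota ju},\qquad
g_J(u)=\sum_{l=1}^{4J}\vartheta_{J,l}^*\,\phi_J^*(u-u_{J,l}),
$$
and let $g^*=\sum_Jg_J$. For now, the $\vartheta_{J,l}^*$ are independent standard normal variables.

The frequencies of $\phi_J^*$ are distinct modulo $4J$. So the covariance matrix of $g_J$ is circulant with eigenvalues $\theta(|j|/J)^2s_j$. The sum $\sum_J\theta(|j|/J)^2$ equals one for $1\le|j|\le K$, and lies in $[0,1]$ for every $j$. The divergence between the two laws in the lemma is therefore at most
\begin{equation}\label{kl}
C\delta^2\Big(1+\frac n{m^2}+\sum_{|j|>K}\ell_j^2\Big)\le C\delta^2(1+\delta_Q^{-2})\le Cc_1^2 .
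\end{equation}

\textit{Its H\"older norm.} Put $\sigma_J^2=\delta(hJ)^{-\nu}$. The bound on $\delta$ gives
\begin{equation}\label{sig}
\sigma_J^2\le Cc_1K^{-1/2}(K/J)^\nu .
\end{equation}
By \eqref{sj}, the numbers $\theta(|j|/J)\sqrt{s_j}$ are $O(\sigma_J)$, and their first differences are $O(\sigma_J/J)$. Apply Parseval's identity on the grid $\{u-u_{J,l}\}$ to $\phi_J^*(x)$ and to $(1-e^{2\pi\iota x})\phi_J^*(x)$. This gives
$$
\sum_l\big(1+J^2|1-e^{2\pi\iota(u-u_{J,l})}|^2\big)\,\phi_J^*(u-u_{J,l})^2\le C\sigma_J^2J/n .
$$
The reciprocals of the weights in parentheses have a bounded sum. By Cauchy--Schwarz, $\sum_l|\phi_J^*(u-u_{J,l})|\le C\sigma_J\sqrt{J/n}$. Now use Bernstein's inequality, \eqref{sig}, $K^{2r+1/2}\le n$ and $2r+1-\nu\ge1$. We obtain
\begin{equation}\label{hol}
\|g_J\|_r\le C\sqrt{c_1J/K}\,\max_l|\vartheta_{J,l}^*| .
\end{equation}

\textit{Making the coefficients bounded.} For $J\le K/\log^2n$, condition each $\vartheta_{J,l}^*$ to be at most $2\sqrt{\log n}$ in absolute value. This changes the joint law by $o(1)$ in total variation. For $J>K/\log^2n$, replace the $\vartheta_{J,l}^*$ by independent symmetric signs. After these changes, \eqref{hol} gives $\|g^*\|_r\le C\sqrt{c_1}$ surely.

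It remains to bound the effect of the signs. The high levels contribute a vector $B\vartheta^*$, where $B$ has at most $8K$ columns. By \eqref{sig}, $\|B\|^2\le\sigma_*^2$, where $\sigma_*^2=CK^{-1/2}(\log n)^{2\nu}\to0$. Represent $\bar\varepsilon$ as $\sigma_*^{-1}Be'+e''$, with independent $e'\sim N(0,I)$ and $e''\sim N(0,I-\sigma_*^{-2}BB^\top)$. Then
$$
\bar\varepsilon+B\vartheta^*=\sigma_*^{-1}B(e'+\sigma_*\vartheta^*)+e'' .
$$
So it suffices to compare the two laws of $e'+\sigma_*\vartheta^*$.

For one coordinate, the density relative to $N(0,1)$ is $\sum_k\sigma_*^kE(\vartheta^{*k})\mathrm{He}_k/k!$, where the Hermite polynomials $\mathrm{He}_k$ are orthogonal with squared norms $k!$. A sign and a standard normal variable share their first three moments, and their $k$th moments differ by at most $\sqrt{k!}$. The $N(0,1+\sigma_*^2)$ density is at least half of the $N(0,1)$ density. Hence the $\chi^2$ divergence for one coordinate is $O(\sigma_*^8)$. The total Kullback--Leibler divergence is $O(K\sigma_*^8)=o(1)$. Together with \eqref{kl} and Pinsker's inequality, this proves the lemma for small $c_1$. \hfill$\square$

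\medskip
\textbf{Proof of the theorem.} Let $\delta=c_2\delta_n$ with $c_2$ small. Take $\beta=(b,0,\dots,0)^\top$ and $\gamma_2=\dots=\gamma_q=0$. Put $\mu_0=E(bX_{i1}+\varepsilon_i)$, and let $\mu_1=\mu_0\pm L/4$, with the sign chosen so that $|\mu_1|\ge L/4$.

Let $W$ act on periodic functions by $(Wg)(u)=\sum_iw_{ni}\,g(u+i/n)$. This is an average of translations. It preserves integrals, does not increase $\|\cdot\|_r$, and agrees with the matrix $W$ on the design points.

Take $g$ from Lemma \ref{lem:abs}. If $f$ is normal, take $g^*$ from Lemma \ref{lem:gau}, independent of all other variables. Otherwise let $g^*=0$. Consider the two priors
\begin{align*}
H_0:&\quad\rho=0,\qquad\gamma_1=\mu_1+g+g^*-\mu_0,\\
H_1:&\quad\rho=\delta,\qquad\gamma_1=(I-\delta W)(\mu_1+g)-\mu_0 .
\end{align*}
Both are supported on $\mathcal P(b)$ when $c_2$ is small. Under them, the response is
\begin{align*}
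H_0:&\quad y=\mu_1+g+b\bar X+\bar\varepsilon+g^*,\\
H_1:&\quad y=\mu_1+g+(I-\delta W)^{-1}b\bar X+(I-\delta W)^{-1}\bar\varepsilon .
\end{align*}

If $f$ is not normal, Lemma \ref{lem:abs} with $k=1$ bounds the distance between the two laws of $(V,y)$ by $Cc_2$. If $f$ is normal, first replace $(I-\delta W)^{-1}\bar\varepsilon$ by $\bar\varepsilon+g^*$, at a cost of at most $1/4$. Then apply Lemma \ref{lem:abs} with $k=0$, at a cost of at most $Cb\delta\max\{1,\delta_{IV}^{-1}\}\le Cc_2$.

In either case the distance is at most $1/2$ for small $c_2$. Every test between the priors therefore has an error probability of at least $1/4$ under one of them. The values of $\rho$ under the priors differ by $\delta$. The values of $\int\gamma_1$ are nonrandom and differ by $\delta|\mu_1|\ge\delta L/4$. Applying this to the test that picks the value nearer to the estimate proves both inequalities. \hfill$\square$

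\subsection*{4\quad Proof of Theorem \ref{th:main}}

All three estimators have error at most 2. If $m<\sqrt n$, use $\hat\rho_Q$, noting that $\delta_Q\asymp\delta_{IV}\le\delta_{IV}/b$. If $m\ge\sqrt n$ and $f$ is not normal, use $\hat\rho_R$. If $m\ge\sqrt n$ and $f$ is normal, use $\hat\rho_X$ when $\delta_{IV}/b<\delta_Q$, and $\hat\rho_Q$ otherwise. Theorems \ref{th:Q} and \ref{th:IV} give the rate $\delta_n$ in each case. \hfill$\square$

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
\item Angrist, J. D., Imbens, G. W. and Krueger, A. B. (1999). Jackknife instrumental variables estimation. \textit{J. Appl. Econometrics} 14.
\item Dai, X., Li, S. and Tian, M. (2016). Quantile regression for partially linear varying coefficient spatial autoregressive models. arXiv:1608.01739.
\item Engle, R. F. (1974). Band spectrum regression. \textit{Internat. Econom. Rev.} 15.
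\item Geniaux, G. (2026). Flexible nonlinear spatial autoregressive models under spatial confounding: a gradient boosting approach with closed-form estimation. arXiv:2611.16592.
\item Hayes, A. and Levin, K. (2024). Minimax rates for the linear-in-means model reveal an identifiability-estimability gap. arXiv:2410.10772.
\item Huang, X. (2026). The spatial confounding endgame: resolution, roughness, and the limits of effect estimation. arXiv:2611.38577.
\item Ingster, Yu. I. and Suslina, I. A. (2003). \textit{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.
\item Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1965). On a characterization of the normal law based on a property of the sample average. \textit{Sankhy\=a A} 27.
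\item Lee, L.-F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. \textit{Econometrica} 72.
\item Lewbel, A. (1997). Constructing instruments for regressions with measurement error when no additional data are available, with an application to patents and R\&D. \textit{Econometrica} 65.
\item Lin, X. and Lee, L.-F. (2010). GMM estimation of spatial autoregressive models with unknown heteroskedasticity. \textit{J. Econometrics} 157.
\item Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. \textit{Proc. ICML}.
\item McMillen, D. P. (2003). Spatial autocorrelation or model misspecification? \textit{Internat. Regional Sci. Rev.} 26.
\item Paciorek, C. J. (2010). The importance of scale for spatial-confounding bias and precision of spatial regression estimators. \textit{Statist. Sci.} 25.
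\item Su, L. and Jin, S. (2010). Profile quasi-maximum likelihood estimation of partially linear spatial autoregressive models. \textit{J. Econometrics} 157.
\item Sun, Y., Yan, H., Zhang, W. and Lu, Z. (2014). A semiparametric spatial dynamic model. \textit{Ann. Statist.} 42.
\item Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. \textit{Ann. Statist.} 36.
\end{list}

\end{document}
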